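# Approximate Verification of Lifted Value Functions for Relational MDPs with Exogenous Events Is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational Markov decision process (RMDP) describes planning problems of every size at once, and lifted value iteration seeks conclusions that hold for all of them. This paper determines the cost of such conclusions when independent random events happen to the objects in every step. We use the setting of First Order Decision Diagrams (FODD): rewards use max aggregation, the dynamics are quantifier free, and background knowledge is universal. The task is to compare two value functions over all finite instances, up to a given additive tolerance. We prove two main results. First, for every fixed horizon $H\ge1$ the task is complete for nondeterministic $H$-fold exponential time, so each step of lookahead costs exactly one exponential. Second, when the horizon is part of the input, or is infinite and discounted, the task is decidable and TOWER-complete. The lower bounds need only one fair coin per object per step, and they hold whatever representation an algorithm uses. They extend to checking a proposed value function or policy on all initial states and, for $H\ge2$, to the stopping test of value iteration.

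## 1. Introduction

Suppose that a carrier moves boxes by truck and is paid when a box reaches Paris. Loading and unloading sometimes fail. The numbers of boxes, trucks and cities change from day to day, and the carrier wants one solution together with an assurance that it is good on every day. Relational Markov decision processes (RMDP) were introduced for this purpose. Symbolic dynamic programming (Boutilier, Reiter, & Price, 2001), the relational Bellman algorithm (Kersting, van Otterlo, & De Raedt, 2004), and value iteration with First Order Decision Diagrams (FODD; Wang, Joshi, & Khardon, 2008) all compute value functions without knowing the number of objects.

The assurance comes from comparing functions over all instances. The algorithm of Wang et al. (2008) prunes a part of a diagram when another part dominates it in every state, and it stops when two successive value functions are close in every state. A solution learned from small instances (Gretton & Thiébaux, 2004; Fern, Yoon, & Givan, 2006) needs a similar comparison before it can be trusted on large ones. For FODDs these tests are possible because an action has a fixed number of outcomes, so that every iterate is again a finite diagram.

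Now suppose that in every step each box may also go missing, independently of the others. The number of outcomes then grows with the instance. Sanner and Boutilier (2007) gave approximate methods for models with such *exogenous events*. Joshi, Khardon, Tadepalli, Raghavan, and Fern (2013) gave a symbolic algorithm that, under structural assumptions, bounds the optimal value from below. Khardon and Sanner (2017), from whom the missing boxes are taken, describe lifted reasoning in this setting as largely open. It is natural to hope that a better representation would restore the guarantees at a reasonable cost.

Known complexity results do not settle this question. For explicitly given FODDs of bounded arity, the basic reasoning problems lie in the first two levels of the polynomial hierarchy (Hescott & Khardon, 2015). Satisfiability for the underlying $\exists^*\forall^*$ logic is NEXPTIME-complete (Lewis, 1980). Propositional probabilistic planning takes at most exponential time (Littman, Goldsmith, & Mundhenk, 1998). Lifted model checking has been shown decidable under a bound on the number of objects in a state (Yang, Raskin, & De Raedt, 2022).

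We add independent events to the model of Wang et al., keeping its max aggregation rewards and quantifier free dynamics, and we allow universal background knowledge. For this model we classify the problem of comparing two value functions over all finite instances, up to an additive tolerance. For each fixed horizon $H\ge1$ it is $H$-NEXPTIME-complete. For unbounded horizons it is TOWER-complete, so it is decidable but no fixed stack of exponentials bounds its running time.

The lower bounds are the main work. A hard comparison must force an instance to contain a very long computation. However, a universal sentence remains true when objects are deleted, so it cannot require that the next step of the computation exists. We overcome this by combining three tools.

1. A game against nature, played in $H$ rounds, can be won only if certain sets of objects are large, provided that the preceding sets are not too large.
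2. An explicit randomness extractor (Li, 2015) turns *any* sufficiently large set of bit strings into an interval of integers with no gaps.
3. Along such an interval, universal axioms can bound the size of the next set and can run the extractor for it.

Each tool supplies the hypothesis of the next, and the third supplies that of the first. Building long yardsticks from short ones goes back to Stockmeyer (1974), and random relations were used to compare set sizes by Eickmeyer and Grohe (2011). Here the yardsticks have to be recovered from very rough estimates of size.

The contributions are thus an exact classification for every fixed horizon $H\ge1$, TOWER-completeness for unbounded horizons, and corresponding lower bounds for testing convergence, value functions and policies. Section 2 defines the problem and Section 3 proves the upper bounds. Sections 4 and 5 develop the game and the axioms. Section 6 combines them, and Sections 7 and 8 discuss the results and conclude.

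## 2. Relational Markov Decision Processes

Logarithms are to base 2. We write $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The class $H$-NEXPTIME is nondeterministic time $\exp_H(\mathrm{poly}(n))$. A function is *elementary* if it is bounded by $\exp_h$ for a fixed $h$. TOWER consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary $e$, and completeness for it is under reductions running in elementary time (Schmitz, 2016).

### 2.1 States and Diagrams

A vocabulary is a finite set of predicates and constants, and a *state* is an interpretation of it with a finite nonempty domain. We write $s|U$ for the substructure of $s$ induced by a set $U$ of objects. Such a set is always taken to be nonempty and to contain the objects named by constants.

A FODD $B$ is a rooted acyclic decision graph whose inner nodes test atoms or equalities and whose leaves are rational numbers. We do not require it to be sorted. A valuation $\zeta$ of its variables selects a leaf $\mathrm{MAP}_B(s,\zeta)$, and the value of the diagram is $B(s)=\max_\zeta \mathrm{MAP}_B(s,\zeta)$. A quantifier free formula in $\wedge,\vee,\neg$ has a diagram of linear size, so we often give diagrams as formulas.

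### 2.2 The Domain Dynamics

**Definition 1.** An *RMDP with events* consists of a vocabulary and the following.

1. Finitely many additional *event predicates* $\xi$, each with a rational probability $p_\xi\in(0,1)$.
2. A finite nonempty set of action schemas $A(\vec a)$.
3. For each schema $A(\vec a)$ and state predicate $P(\vec x)$, a *truth value diagram* (TVD) with leaves 0 and 1. It tests state atoms, event atoms and equalities over $\vec a$, $\vec x$ and the constants. It has no other variables.
4. A reward FODD $R$ over the state predicates with leaves in $[0,1]$, and a rational discount factor $\gamma\in(0,1]$.

In each step the agent chooses a ground action $\alpha$. Every ground atom of every event predicate $\xi$ is then made true with probability $p_\xi$, independently of everything else, and the TVDs give the next state $s'$. The finitely many action alternatives of Wang et al. (2008) correspond to event predicates of arity 0. Missing boxes are modeled by an event predicate of arity 1.

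Value iteration is defined on states of all sizes by

$$V_0=R,\qquad V_{h+1}(s)=R(s)+\gamma\max_\alpha \mathbb E\,[V_h(s')].\tag{1}$$

Thus $0\le V_h\le h+1$. For $\gamma<1$ the limit is the optimal value function $V_\infty$, and $0\le V_\infty-V_h\le\gamma^{h+1}/(1-\gamma)$.

### 2.3 Comparing Value Functions

The states of interest are described by a universal sentence $\mathcal B$. It may contain background knowledge, such as "no box is both on a truck and in a city", and conditions on the initial state.

**Definition 2.** An input to COMPARE consists of two RMDPs with events over the same vocabulary, a horizon for each, a universal sentence $\mathcal B$, a rational $\theta$, and a tolerance $\varepsilon$, where $1/\varepsilon$ is an integer written in unary. A horizon is written in binary, and may be $\infty$ if the discount factor is below 1. Let $V$ and $V'$ be the two value functions.

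- The input is *positive* if $V(s)-V'(s)\ge\theta+\varepsilon$ for some state $s\models\mathcal B$.
- The input is *negative* if $V(s)-V'(s)\le\theta$ for every state $s\models\mathcal B$.

An algorithm must accept positive inputs and reject negative ones. COMPARE$_H$ is the restriction to horizons at most $H$.

The stopping test of value iteration compares $V_H$ with $V_{H-1}$. Checking a proposed diagram is also a special case, since after scaling the diagram is the function $V_0$ of an RMDP. Absolute differences are handled by comparing in both directions.

## 3. Comparison through Small Instances

We show that if two value functions are far apart anywhere, then they are almost as far apart on a state of computable size. Throughout the section $n$ is the length of the input.

### 3.1 Removing Objects

**Lemma 1.** *For all $h$, $s$ and $U$ we have $V_h(s|U)\le V_h(s)$.*

*Proof.* Every valuation in $s|U$ is a valuation in $s$, so $R(s|U)\le R(s)$. Let $\alpha$ have its arguments in $U$. Since TVDs have no extra variables, $s'|U$ is the successor of $s|U$ under $\alpha$ and the same events on $U$. The claim follows from (1) by induction on $h$. □

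For the opposite inequality we discard most terms of a formula in disjunctive normal form (DNF). The argument is the familiar choice between many disjoint sets and a small hitting set (Erdős & Rado, 1960), which Trevisan (2004) applied to DNF counting.

**Lemma 2.** *Let $F$ be a DNF with at most $w\ge1$ literals per term, over independent Boolean variables that take each value with probability at least $p$. Let $0<\eta\le1/2$. There is a set of at most $2^{\mathrm{poly}(w,\log(1/p),\log(1/\eta))}$ terms of $F$ whose disjunction $F^0$ satisfies $\Pr[F\wedge\neg F^0]\le\eta$.*

*Proof.* Delete contradictory terms. If no term remains, keep nothing. If some term is empty, keep only that term. Otherwise put $\lambda=\log(1/\eta)$ and $r=\lceil p^{-w}\lambda\rceil$, and take a maximal family of terms on pairwise disjoint sets of variables.

If the family has at least $r$ terms, keep $r$ of them. Then $\Pr[\neg F^0]\le(1-p^w)^r\le\eta$.

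Otherwise every term of $F$ contains one of fewer than $2rw$ literals $z$. Hence $F=\bigvee_z(z\wedge F_z)$, where $F_z$ consists of the terms containing $z$, with $z$ removed. Treat each $F_z$ recursively with error $\eta/(2rw)$, and keep the corresponding terms of $F$. The total error is at most $\eta$.

For the count, let $D=8wp^{-w}$. Since $2rw\le D\lambda/2$, a recursive call replaces $\lambda$ by at most $D\lambda$. The recursion has depth at most $w$. So each call keeps at most $D^{w+1}\log(1/\eta)$ terms or makes at most that many calls, and at most $(D^{w+1}\log(1/\eta))^{w+1}$ terms are kept. □

Fix a horizon $H\ge1$ and a number $\delta\le1/2$ with $1/\delta$ an integer. We assume that $\log H$ and $\log(1/\delta)$ are polynomial in $n$.

**Lemma 3.** *There are computable numbers $k_0\le\dots\le k_H$ such that for every $h\le H$ and every state $s$, some set $U$ of at most $k_h$ objects satisfies*

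$$V_h(s|U)\ge V_h(s)-2h\delta .$$

*They satisfy $k_0=n$, $k_1\le2^{\mathrm{poly}(n)}$, and $\log k_{h+1}\le k_h^{\mathrm{poly}(n)}$ for $h\ge1$.*

*Proof.* For $h=0$ take the objects of a best valuation of $R$. Assume the claim for $h$.

We first define *witnesses* and their *scores* in a state $s$. If $h=0$, a witness is a valuation $\zeta$ of $R$, with score $\mathrm{MAP}_R(s,\zeta)$. If $h\ge1$, it is a set $W$ of at most $k_h$ objects, with score $V_h(s|W)$. Let $\tilde V_h(s)$ be the best score. By Lemma 1 and the induction hypothesis, $V_h-2h\delta\le\tilde V_h\le V_h$.

Fix $s$ and a ground action $\alpha$. The score of a given witness in $s'$ depends on at most $w_h$ event atoms, where

$$w_0=n^2,\qquad w_h=n(k_h+n)^n\quad(h\ge1).$$

For each threshold $t\in\{\delta,2\delta,\dots,h+1\}$, the condition $\tilde V_h(s')\ge t$ is therefore a DNF $F_t$ in the event atoms, with at most $w_h$ literals per term. Label each term with a witness whose score it forces to be at least $t$. Rounding $\tilde V_h$ down to a multiple of $\delta$ gives

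$$\mathbb E[V_h(s')]-(2h+1)\delta\ \le\ \delta\sum_t\Pr[F_t]\ \le\ \mathbb E[V_h(s')].\tag{2}$$

Now let $\alpha$ attain the maximum in (1), and apply Lemma 2 to each $F_t$ with $p=2^{-n}$ and $\eta=\delta/(h+1)$. Let $U$ contain the arguments of $\alpha$, the objects of a best valuation of $R$ in $s$, and the objects in the labels of all kept terms. Then $R(s|U)=R(s)$, and $V_h(s'|U)\ge t$ whenever $F_t^0$ holds. There are $(h+1)/\delta$ thresholds, so

$$\mathbb E[V_h(s'|U)]\ \ge\ \delta\sum_t\Pr[F_t^0]\ \ge\ \delta\sum_t\Pr[F_t]-\delta\ \ge\ \mathbb E[V_h(s')]-2(h+1)\delta .$$

Since $s'|U$ is distributed as the successor of $s|U$ under $\alpha$, the claim holds for $h+1$. Lemma 2 gives $\log|U|\le\mathrm{poly}(w_h,n)$, which yields the stated bounds. □

For fixed $h$, both $k_h$ and $w_h$ are at most $\exp_h(\mathrm{poly}(n))$. Uniformly in $h$ we have $k_h\le\exp_{2h}(\mathrm{poly}(n))$.

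### 3.2 Evaluating a Small Instance

Explicit value iteration on $k_H$ objects would cost one exponential too many. We avoid this with a theorem of Nisan (1991): the probability that a DNF of size $S$ over fair bits is true can be computed to within $\eta$ in deterministic time $2^{(\log(S/\eta))^{O(1)}}$.

**Lemma 4.** *Let $H\ge1$ be fixed and let $1/\delta$ be polynomial in $n$. On states with $K\le\exp_H(\mathrm{poly}(n))$ objects, each of $V_0,\dots,V_H$ can be computed to within $2H\delta$ in deterministic time $\exp_H(\mathrm{poly}(n))$.*

*Proof.* For $V_0$ try all $K^n$ valuations. For $V_{h+1}$ with $h<H$, write out the formulas $F_t$ for each of the at most $nK^n$ ground actions. There are at most $(K+1)^{k_h}$ witnesses, each with at most $2^{w_h}$ relevant assignments to event atoms. A score is computed in time $2^{\mathrm{poly}(w_h)}$, using explicit value iteration if $h\ge1$. Since $k_h$, $w_h$ and $\log K$ are at most $\exp_{H-1}(\mathrm{poly}(n))$, the time used and the size $S$ of each formula are at most $\exp_H(\mathrm{poly}(n))$.

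Put $\eta=\delta/(h+1)$ and round the event probabilities to $b=\lceil\log(2S/\eta)\rceil$ binary digits. This changes $\Pr[F_t]$ by at most $\eta/2$. Each event atom is now a function of $b$ fair bits, so each term expands into at most $2^{bw_h}$ terms over fair bits. The size remains $\exp_H(\mathrm{poly}(n))$. Nisan's algorithm, run with error $\eta/2$, stays within a bound of the same form. By (2), the resulting estimate of $\mathbb E[V_h(s')]$ has error at most $2(h+1)\delta$. □

**Procedure 1** (comparison at horizons at most $H$, with $\delta=\varepsilon/(20H)$).

1. Guess a state with at most $k_H$ objects, and check that it satisfies $\mathcal B$.
2. Estimate $V$ and $V'$ on this state to within $\varepsilon/10$.
3. Accept if the estimated difference exceeds $\theta+\varepsilon/2$.

**Theorem 1.** *For every fixed $H\ge1$, COMPARE$_H$ is in $H$-NEXPTIME. The problem COMPARE is in TOWER.*

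*Proof.* On a negative input every estimated difference is at most $\theta+0.2\varepsilon$. On a positive input take a state $s$ that shows this, and choose $U$ for $V$ by Lemma 3. The state $s|U$ satisfies $\mathcal B$ because $\mathcal B$ is universal. Passing to $s|U$ lowers $V$ by at most $\varepsilon/10$, and by Lemma 1 it does not raise $V'$. The estimated difference is thus at least $\theta+0.7\varepsilon$. Lemma 4 gives the time bound.

For COMPARE, replace an infinite horizon by a finite one of magnitude $2^{O(n)}$ that changes the value by at most $\varepsilon/10$. Enumerate all states with at most $k_H$ objects and evaluate them exactly. The same acceptance threshold works, and the time is elementary in $H$ and $k_H\le\exp_{2H}(\mathrm{poly}(n))$. □

If all event predicates have arity 0, we may take $w_h=n$ in every step, so that $k_{h+1}\le2^{\mathrm{poly}(n)}k_h$. A state can then be evaluated by trying all sequences of actions and outcomes. In that case the problem is in NEXPTIME even when the horizon is given in unary as part of the input. The rest of the paper shows that one event predicate of arity 1 makes all the exponentials of Theorem 1 necessary.

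## 4. A Game that Counts Objects

Suppose that each object in a set $P$ flips $\ell$ coins, and the agent must exhibit an object with only heads. This tests whether $P$ has roughly $2^\ell$ elements.

Now add an earlier round. Each object of a second set flips $C\ell$ coins *for every element of $P$*, and the agent must commit to one of these objects. The element of $P$ exhibited later must have only heads among that object's coins as well. The agent does not yet know which elements of $P$ will be usable, so it needs an object that is lucky for exponentially many of them. If $P$ is not too large, such objects are doubly exponentially rare. This section continues the construction for any number of rounds.

### 4.1 Parameters

Fix $H\ge1$, and put $d=\max(H,2)$ and $N=(H+1)d$. Let $C\ge16$ and $\ell_0$ be powers of two with

$$C\log(C^{d+1}\ell_0)\le\ell_0.\tag{3}$$

For $0\le i\le d$ put $\ell_i=u_i=C^i\ell_0$. For $i>d$ put

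$$\ell_i=2^{\ell_{i-d-1}/2},\qquad M_i=4^{u_{i-d-1}},\qquad u_i=M_i\,u_{i-d}.$$

**Lemma 5.** *For every $i\ge0$: (a) $\ell_i\le u_i$ and $Cu_i\le\ell_{i+1}$; (b) $C\log u_{i+1}\le\ell_i$.*

*Proof.* We prove both parts together by induction on $i$. Part (a) holds by definition for $i<d$, and follows from (3) for $i=d$. For $i>d$ put $j=i-d-1$. Then $\ell_i\le M_i\le u_i$, because $\ell_j\le u_j$. Both $\log C$ and $\log u_{j+1}$ are at most $u_j$, so

$$\log(Cu_i)=\log C+2u_j+\log u_{j+1}\le4u_j\le\ell_{j+1}/2=\log\ell_{i+1}.$$

Part (b) follows from (3) for $i<d$. For $i\ge d$,

$$\log u_{i+1}=2u_{i-d}+\log u_{i-d+1}\le3u_{i-d}\le3\ell_i/C^2\le\ell_i/C,$$

where the second inequality uses (a) twice and $d\ge2$. □

Put $\sigma_i=\sum_{d<h\le i}1/\ell_h$, so that $\sigma_i=0$ for $i\le d$. By Lemma 5, $\sigma_N\le2/\ell_{d+1}<0.01$.

### 4.2 Rules of the Game

The game is played on nonempty finite sets $P_{d+1},\dots,P_N$. The agent chooses one element $x_i$ from each $P_i$. We define sets of *addresses* $J_i$, and *probes* $\Pi_i\subseteq J_i$ that depend on the choices:

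$$J_i=\Pi_i=\{1,\dots,u_i\}\qquad(i\le d),$$

$$J_i=P_i\times J_{i-d},\qquad \Pi_i=\{x_i\}\times\Pi_{i-d}\qquad(i>d).$$

Round $r$ handles the indices $rd<i\le(r+1)d$, and the rounds are played in the order $r=H,H-1,\dots,1$. A round has two parts.

1. For each index $i$ of the round and each $x\in P_i$, nature reveals an independent, uniformly random subset $Y_i(x)\subseteq J_{i-d-1}$.
2. The agent chooses $x_i$ for every index $i$ of the round.

*Check $i$* passes if $\Pi_{i-d-1}\subseteq Y_i(x_i)$. The agent wins if all the checks $d+1,\dots,N$ pass, and the *value* of the game is the best probability of winning. Note that each of the indices $i-d$ and $i-d-1$ is either at most $d$ or is played in a later round than $i$.

**Lemma 6.** *If $|P_i|=M_i$ for every $i$, the value is at least $0.99$.*

*Proof.* In this case $|J_i|=u_i$ for all $i$. With $u=u_{i-d-1}$, the probability that no $x\in P_i$ has $Y_i(x)=J_{i-d-1}$ is

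$$(1-2^{-u})^{4^u}\le e^{-2^u}\le2^{-u}\le1/\ell_i .$$

The agent chooses such an $x$ whenever there is one, and loses with probability at most $\sigma_N$. □

### 4.3 Winning Requires Large Sets

For $Z\subseteq J_i$, let $E_i(Z)$ be the event that $\Pi_i\subseteq Z$ and that all checks with index at most $i$ pass. Let $v_i(Z)$ be the largest probability of $E_i(Z)$ under any strategy. Call $Z$ *$i$-easy* if $v_i(Z)>\sigma_i$.

The event $E_i(Z)$ involves only random sets and choices with index at most $i$. Those random sets are independent of all rounds played before the round of $i$. Hence, given any history of such rounds and under any strategy, $E_i(Z)$ has conditional probability at most $v_i(Z)$. This remains true when $Z$ is determined by that history.

**Lemma 7.** *Let $i\le N$, and suppose that $|P_h|\le M_h$ for all $d<h\le i$.*

*(a) A uniformly random subset of $J_i$ is $i$-easy with probability at most $2^{-\ell_i}$.*

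*(b) If $i>d$ and the value of the game exceeds $0.01$, then $|P_i|\ge\ell_i$.*

*Proof.* We use induction on $i$. For $i\le d$ the only easy set is $J_i$ itself, which has probability $2^{-\ell_i}$.

Let $i>d$ and $Z\subseteq P_i\times J_{i-d}$. Write $Z_x=\{a:(x,a)\in Z\}$, and let

$$S(Z)=\{x\in P_i: Z_x\text{ is }(i-d)\text{-easy}\}.$$

We claim that

$$|S(Z)|<\ell_i\quad\text{implies}\quad v_i(Z)\le\sigma_i.\tag{4}$$

By the induction hypothesis, the probability that $Y_i(x)$ is $(i-d-1)$-easy for some $x\in S(Z)$ is at most $\ell_i2^{-\ell_{i-d-1}}=1/\ell_i$. Suppose that this does not happen. Then, whichever $x_i$ is chosen, either $Z_{x_i}$ is not $(i-d)$-easy or $Y_i(x_i)$ is not $(i-d-1)$-easy.

The event $E_i(Z)$ implies both $E_{i-d}(Z_{x_i})$ and $E_{i-d-1}(Y_i(x_i))$. Given the history up to the end of the round of $i$, its probability is therefore at most $\max(\sigma_{i-d},\sigma_{i-d-1})\le\sigma_{i-1}$. Thus $v_i(Z)\le\sigma_{i-1}+1/\ell_i=\sigma_i$, which proves (4).

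For (a), let $Z$ be uniformly random. The sets $Z_x$ are independent and uniform, and each is easy with probability at most $2^{-\ell_{i-d}}$. Lemma 5 gives $\log M_i=2u_{i-d-1}\le\ell_{i-d}-1$. By (4) and a union bound,

$$\Pr[Z\text{ is }i\text{-easy}]\le\Pr[\,|S(Z)|\ge\ell_i\,]\le\left(M_i2^{-\ell_{i-d}}\right)^{\ell_i}\le2^{-\ell_i}.$$

For (b), suppose that $|P_i|<\ell_i$. Then (4) applies to $Z=J_i$. Winning implies $E_i(J_i)$, so the value is at most $\sigma_i<0.01$. □

The estimate $\ell_i\le|P_i|\le M_i$ is very rough, but its two ends are less than one exponential apart. That is enough for the next section.

## 5. Computation in Background Knowledge

Let $T$ be a deterministic one-tape machine whose tape initially holds arbitrary *guess bits*, and which halts within $\exp_H(\tau)$ steps for every guess, where $\tau\ge1$. We build a universal sentence that has a model on which the game can be won if and only if $T$ accepts some guess. All machines below start on the leftmost cell and never move to its left.

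### 5.1 From Large Sets to Intervals

We use the three-source extractor of Li (2015), in the following weakened form. There are a constant $c_1\ge1$ and a polynomial time algorithm that, for all $\nu$ and even $\kappa$ with

$$\nu\ge\kappa\ge\max\left(c_1,(\log\nu)^{c_1}\right),\tag{5}$$

computes a function $\mathrm{Ext}:(\{0,1\}^\nu)^3\to\{0,1\}^{\kappa/2}$ with the following property. If the three arguments are independent, and each is uniform on a set of at least $2^\kappa$ strings, then the output is within statistical distance $1/4$ of uniform. Li's theorem gives more output bits and a smaller error.

Identify $\{0,1\}^{\kappa/2}$ with $\{1,\dots,2^{\kappa/2}\}$ and define

$$\mathrm{Pos}_{\nu,\kappa}(z_1,\dots,z_6)=\mathrm{Ext}(z_1,z_2,z_3)\oplus\mathrm{Ext}(z_4,z_5,z_6),$$

where $\oplus$ is bitwise addition modulo 2.

**Lemma 8.** *Assume (5). If $X\subseteq\{0,1\}^\nu$ and $|X|\ge2^\kappa$, then $\mathrm{Pos}_{\nu,\kappa}$ maps $X^6$ onto $\{1,\dots,2^{\kappa/2}\}$.*

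*Proof.* The image $I=\mathrm{Ext}(X^3)$ contains at least three quarters of all strings of length $\kappa/2$. So $I$ meets $y\oplus I$ for every string $y$. □

### 5.2 Rulers

A *ruler of length $L$* in a state consists of a set $D$ of 6-tuples of objects, predicates $First$ and $Last$ on $D$, and predicates $Same$ and $Succ$ on $D\times D$. We require a map $pos$ from $D$ *onto* $\{1,\dots,L\}$ under which the four predicates express, respectively, position 1, position $L$, equal positions, and consecutive positions.

Along a ruler, universal axioms can describe a computation by the usual tableau (Cook, 1971; Fagin, 1974).

**Lemma 9.** *Let $T'$ be a deterministic one-tape machine that always halts in fewer than $L$ steps. Let its initial tape be given along a ruler of length $L$ by quantifier free formulas that have parameters $\vec y$ and respect $Same$. There is a universal sentence, of size polynomial in the sizes of $T'$ and these formulas, that holds exactly when new predicates $Tab_g(\vec y,\vec t,\vec p)$ describe the run of $T'$ for every $\vec y$.*

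*Proof.* Let $g$ range over cell contents, that is, tape symbols with or without a machine state. A halting configuration is taken to repeat. The atom $Tab_g(\vec y,\vec t,\vec p)$ is intended to say that cell $pos(\vec p)$ holds $g$ in configuration number $pos(\vec t)$. With all tuples restricted to $D$, the sentence states the following.

1. For each $\vec y,\vec t,\vec p$, exactly one $g$ holds.
2. If $First(\vec t)$, then $g$ is the initial content.
3. If $Succ(\vec t,\vec t')$, $Succ(\vec p,\vec p')$ and $Succ(\vec p',\vec p'')$, then the content at $(\vec t',\vec p')$ is the one that $T'$ produces from the three contents at time $\vec t$. Two analogous rules, using $First$ and $Last$, treat the end cells.

The true runs satisfy these conditions. Conversely, $pos$ is onto, so the tuples needed to apply the third condition always exist. Induction on $pos(\vec t)$ then shows that the predicates describe the true runs. □

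The sentence does not mention $L$, and it does not assert that $pos$ is onto. That fact will come from the game.

### 5.3 The Axioms

For $d<i\le N$ put

$$\nu_i=\log M_i,\qquad\kappa_i=\log\ell_i,\qquad L_i=2^{\kappa_i/2}.$$

Objects in $P_i$ will carry strings of length $\nu_i$, and the 6-tuples of these objects will form a ruler of length $L_i$.

Let $T_i$ be a machine with twelve binary input tracks, whose finite control stores $C$, $d$, $\ell_0$ and $i$. It computes $\nu_i$ and $\kappa_i$, and reads the first $\nu_i$ bits of the tracks as strings $z_1,\dots,z_{12}$. It then computes

$$a=\mathrm{Pos}_{\nu_i,\kappa_i}(z_1,\dots,z_6),\qquad a'=\mathrm{Pos}_{\nu_i,\kappa_i}(z_7,\dots,z_{12}).$$

Its halting state records the truth values of the five statements

$$z_1=z_2,\qquad a=1,\qquad a=L_i,\qquad a=a',\qquad a'=a+1.\tag{6}$$

The stored numbers are at most $\nu_i$. So $T_i$ halts in fewer than $\nu_i^{c_2}$ steps, for an absolute integer constant $c_2$ that does not depend on $C$.

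We now fix $C$ as a power of two with $C\ge16c_1c_2$. We let $\ell_0$ be the least power of two that satisfies (3), is at least $8\tau$, and exceeds a sufficiently large absolute constant. Then $\ell_0=O(\tau+H)$. Finally, put $L_d=\nu_{d+1}^{c_2}=(2\ell_0)^{c_2}$.

**Lemma 10.** *For $d<i\le N$, the pair $(\nu_i,\kappa_i)$ satisfies (5), and $\nu_i^{c_2}\le L_{i-1}$. Moreover $L_N>\exp_H(\tau)$.*

*Proof.* Put $j=i-d-1$, so that $\nu_i=2u_j$ and $\kappa_i=\ell_j/2$. Then $\kappa_i$ is even and $c_1\le\kappa_i\le\nu_i$. If $j\le d$ then $u_j=\ell_j$, and (5) holds because $\ell_0$ is large. If $j>d$, Lemma 5 gives

$$\log\nu_i\le\log\ell_{j+1}=\ell_{j-d}/2\le u_{j-d}\le2^{\ell_{j-d-1}/C}=\ell_j^{2/C}.$$

Hence $(\log\nu_i)^{c_1}\le\sqrt{\ell_j}\le\kappa_i$.

The second claim holds by definition for $i=d+1$. For larger $i$, Lemma 5(b) gives

$$L_{i-1}=2^{\ell_{j-1}/4}\ge u_j^{C/4}\ge(2u_j)^{c_2}.$$

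For the last claim, $2^{4x}\ge8\cdot2^x$ for $x\ge1$, so by induction $\ell_{r(d+1)}\ge8\exp_r(\tau)$ for all $r$. Since $N\ge H(d+1)$,

$$L_N\ge2^{\ell_{(H-1)(d+1)}/4}\ge2^{2\exp_{H-1}(\tau)}>\exp_H(\tau).\qquad\square$$

For each level $d\le i\le N$ the vocabulary has a unary predicate $P_i$ and predicates $First_i$, $Last_i$, $Same_i$, $Succ_i$, used on $D_i=P_i^6$. It also has predicates $Bit_i(y,\vec p)$ for $i>d$, a predicate $Guess(\vec p)$, and separate tableau predicates for each machine. The axioms are as follows.

**(A1)** The set $P_d$ consists exactly of $L_d$ distinct constants $o_1,\dots,o_{L_d}$. The four predicates of level $d$ are defined by explicit case distinctions, so that a tuple whose first entry is $o_t$ has position $t$.

**(A2)** For $d<i\le N$, the predicate $Bit_i(y,\cdot)$ respects $Same_{i-1}$. For all $\vec y\in P_i^{12}$, the sentence of Lemma 9 holds for $T_i$ along level $i-1$, with tracks $Bit_i(y_1,\cdot),\dots,Bit_i(y_{12},\cdot)$.

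**(A3)** If a cell of this tableau shows a halting state, then the five values (6) recorded in that state are the truth values of

$$y_1=y_2,\quad First_i(y_1,\dots,y_6),\quad Last_i(y_1,\dots,y_6),\quad Same_i(\vec y),\quad Succ_i(\vec y).$$

**(A4)** The predicate $Guess$ respects $Same_N$. The sentence of Lemma 9 holds for $T$ along level $N$ with tape $Guess$, and no cell of this tableau shows a rejecting state.

All these axioms are universal. Their total size is polynomial in $H$, $\tau$ and the size of $T$, and the largest arity is $12+6+6=24$.

**Lemma 11.**

*(a) If $T$ accepts some guess, then (A1)–(A4) have a model with $|P_i|=M_i$ for all $i>d$.*

*(b) Suppose that (A1)–(A4) hold in a state whose sets $P_i$ are nonempty and give the game a value above $0.01$. Then $T$ accepts some guess, and $|P_N|>\exp_H(\tau)$.*

*Proof.* For (a), let $P_i$ be a separate copy of $\{0,1\}^{\nu_i}$, and define the predicates of level $i$ by $\mathrm{Pos}_{\nu_i,\kappa_i}$. By Lemmas 8 and 10, level $i$ is a ruler of length $L_i$. Let $Bit_i(y,\cdot)$ spell $y$ followed by zeros, let $Guess$ spell an accepted guess, and fill the tableaux with the true runs.

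For (b), we show by induction on $i$ that level $i$ is a ruler of length $L_i$, and that $|P_i|\le M_i$ if $i>d$. Level $d$ is a ruler by (A1).

Suppose that the claim holds below $i$. By Lemmas 9 and 10, the tableaux in (A2) are true runs of $T_i$, and they reach a halting state. Let $str(y)$ consist of the first $\nu_i$ bits of $Bit_i(y,\cdot)$. The first item of (A3) makes $str$ injective on $P_i$, so $|P_i|\le2^{\nu_i}=M_i$.

The hypothesis of Lemma 7 now holds for $i$, and that lemma gives $|P_i|\ge\ell_i=2^{\kappa_i}$. By Lemma 8, the map

$$(y_1,\dots,y_6)\mapsto\mathrm{Pos}_{\nu_i,\kappa_i}(str(y_1),\dots,str(y_6))$$

takes $D_i$ onto $\{1,\dots,L_i\}$. By the other four items of (A3), the predicates of level $i$ agree with this map. So level $i$ is a ruler, which completes the induction.

In particular, level $N$ is a ruler longer than any run of $T$. By Lemma 9, the tableau in (A4) is a complete run of $T$, and this run does not reject. Also $|P_N|\ge\ell_N\ge L_N>\exp_H(\tau)$. □

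## 6. The Complexity of Lifted Value Iteration

It remains to express the game as an RMDP. The dynamics will only remember recent coin flips and recent choices.

### 6.1 An RMDP for the Game

Each bit of each set $Y_i(x)$ is stored at an object of its own, called its *cell*. Cells are located through a ternary predicate $Next(v,x,v')$, read as an edge from $v$ to $v'$ with label $x$.

Unfolding the definition, an address in $J_{i-d-1}$ has the form $(y_1,\dots,y_m,e)$. Here $m\ge0$ depends on $i$, each $y_t$ lies in $P_{i-td-1}$, and $e$ lies in one of the base sets $J_0,\dots,J_d$. For each $i$ and each such $e$ we introduce a constant $\rho_{i,e}$. The cell of the bit "$(y_1,\dots,y_m,e)\in Y_i(x)$" is the object reached from $\rho_{i,e}$ along the labels $x,y_1,\dots,y_m$, if that path exists. We add one universal axiom.

**(A5)** In $Next(v,x,v')$, the pair $(v,x)$ determines $v'$, and $v'$ determines $(v,x)$. The constants $\rho_{i,e}$ are distinct and have no incoming edge.

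Thus a bit has at most one cell. Tracing paths backward shows that different bits have different cells. Let $\mathcal A$ be the conjunction of (A1)–(A5). All its predicates are static, that is, their TVDs copy them unchanged.

The RMDP $\mathcal M$ has one event predicate $\xi(v)$, of probability $1/2$, and one action schema $point(a_1,\dots,a_d)$. With primes denoting the next state, the TVDs are

$$Coin_1'(v)=\xi(v),\qquad Coin_{r+1}'(v)=Coin_r(v)\quad(1\le r<H),$$

$$Pick'_{2d+t}(v)=(v=a_t)\quad(1\le t\le d),\qquad Pick'_{i+d}(v)=Pick_i(v)\quad(2d<i\le N-d).$$

The predicates $Pick_i$ are omitted if $H=1$. In addition, nullary predicates encode in binary a *clock* with values $0,\dots,H$ and *off*. Unused codes are read as *off*. The clock advances by one in each step, goes from $H$ to *off*, and stays there.

For an index $i$ of round $r$ and each $e$, define, with fresh variables $v_0,\dots,v_m$,

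$$\chi_{i,e}=Next(\rho_{i,e},x_i,v_0)\wedge\bigwedge_{t=1}^m Next(v_{t-1},x_{i-td-1},v_t)\wedge Coin_r(v_m).$$

The reward is the FODD with leaves 0 and 1 for the conjunction

$$(\text{clock}=H)\wedge\bigwedge_{d<i\le N}P_i(x_i)\wedge\bigwedge_{2d<i\le N}Pick_i(x_i)\wedge\bigwedge_{i,e}\chi_{i,e}.$$

Put $\gamma=1-1/(100H)$, so that $\gamma^H\ge0.99$. Call a state *initial* if its clock is 0. The size of $\mathcal M$ and $\mathcal A$ is polynomial in $C^H$, $\tau$ and the size of $T$.

**Lemma 12.** *In $\mathcal M$ we have $V_H=V_\infty$. If $T$ accepts some guess, then $V_H(s)\ge0.98$ for some initial state $s\models\mathcal A$. Otherwise $V_H(s)\le0.01$ for every initial state $s\models\mathcal A$.*

*Proof.* No reward can be earned after step $H$, so $V_H=V_\infty$. Consider a run $s_0,\dots,s_H$ from an initial state that satisfies $\mathcal A$. Reward can be earned only in $s_H$, and only if every $P_i$ is nonempty.

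Let round $r$ correspond to the state $s_{H-r+1}$. Read the sets $Y_i(x)$ of this round from the values of $Coin_1$ at their cells in this state. Use an independent auxiliary coin for any bit that has no cell. Since cells are distinct, the sets have the distribution required by the game. All other coin flips are independent of these sets, so they can serve the agent only as private randomness, which does not raise the value of the game.

For $r\ge2$, the arguments of the action taken in $s_{H-r+1}$ are the choices of round $r$. In $s_H$ they are recorded by the predicates $Pick_i$ of that round, and $Coin_r$ holds the coins of that round. The choices of round 1 are made by the maximization over valuations in the reward. A valuation earns the reward only if all choices lie in their sets and all checks pass. When all cells exist, the converse holds as well.

Hence $V_H(s_0)$ is at most $\gamma^H$ times the value of the game, with equality when all cells exist. If $T$ accepts no guess, apply Lemma 11(b). If it accepts some guess, add a full tree of cells below each $\rho_{i,e}$ to the model of Lemma 11(a), and apply Lemma 6. □

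**Theorem 2.**

*(a) For every fixed $H\ge1$, COMPARE$_H$ is $H$-NEXPTIME-complete under polynomial time reductions.*

*(b) COMPARE is TOWER-complete. This holds both for finite horizons and for the infinite discounted horizon.*

*The lower bounds hold for distinguishing "$V(s)\ge0.9$ for some $s\models\mathcal B$" from "$V(s)\le0.1$ for all $s\models\mathcal B$". They hold with one action schema, one unary event predicate of probability $1/2$, a reward given by a single conjunction, and predicates of arity at most 24.*

*Proof.* The upper bounds are Theorem 1.

For (a), let $\Lambda$ be a language in $H$-NEXPTIME and let $\omega$ be a word. Let $T$ store $\omega$ in its finite control and simulate a clocked nondeterministic machine for $\Lambda$, taking its choices from the guess bits. For some $\tau$ polynomial in $|\omega|$, the machine $T$ always halts within $\exp_H(\tau)$ steps. It accepts some guess if and only if $\omega\in\Lambda$.

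Output $\mathcal M$ with horizon $H$, the sentence $\mathcal B=\mathcal A\wedge(\text{clock}=0)$, the function $V'=0$, and $\theta=0.1$, $\varepsilon=1/2$. This takes polynomial time for fixed $H$, and Lemma 12 shows that it is correct.

For (b), let $\Lambda$ be in TOWER. The same construction works with $\tau=|\omega|+1$ and with $H$ a suitable elementary function of $|\omega|$, and it then takes elementary time. Since $V_H=V_\infty$, either horizon may be used. □

### 6.2 Testing Convergence, Value Functions and Policies

A comparison remains hard when the proposed solution is short and, in the negative case, exactly right.

**Theorem 3.** *For RMDPs with events, each of the following distinctions is $H$-NEXPTIME-hard for every fixed $H\ge1$ (with $H\ge2$ in item 3), and TOWER-hard when $H$ is part of the input. The first alternative is the positive one. The initial states are given by a conjunction of nullary literals, and there is no other background knowledge.*

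1. *A given FODD $f$ differs from $V_H$ by at least $0.4$ on some initial state, or equals $V_H$ on all initial states.*
2. *A given policy, specified by one existential rule and a default action, loses at least $0.4$ on some initial state, or is optimal on all initial states.*
3. *The difference $V_H-V_{H-1}$ is at least $0.4$ on some state, or is zero on all states.*

*The RMDPs constructed satisfy $V_H=V_\infty$.*

*Proof.* Write $\mathcal A=\forall\vec z\,\psi(\vec z)$. Extend $\mathcal M$ with two clock values, *full* and *half*, which give rewards $1$ and $1/2$ and are followed by *off*. Add two action schemas.

- At clock 0, $report(\vec z)$ sets the clock to *full* if $\psi(\vec z)$ is false.
- At clock 0, $settle$ sets the clock to *half*.

In all other cases these actions set the clock to *off*. They leave the predicates $Pick_i$ unchanged, and the coins evolve as before. A run earns a reward at most once, and never after step $H$, so again $V_H=V_\infty$.

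Let $f$ be the diagram with leaf $\gamma$ where $\psi$ is false and leaf $\gamma/2$ where $\psi$ is true. On initial states, $f$ is the value of the policy "report a violation of $\mathcal A$ if there is one, and otherwise settle".

On an initial state that violates $\mathcal A$ we have $V_H=\gamma=f$. On an initial state that satisfies $\mathcal A$, the value $V_H$ is the larger of $\gamma/2$ and the value in $\mathcal M$. Lemma 12 and the reductions of Theorem 2 now give items 1 and 2.

For item 3, let $H\ge2$. On initial states $V_{H-1}=f$, because the game cannot be completed in $H-1$ steps. On all other states any reward is earned within $H-1$ steps, so $V_{H-1}=V_H$. The claim follows as for item 1. □

Items 1 and 3 are special cases of comparison, so Theorem 1 gives matching upper bounds for them. For item 2 we claim only the lower bound.

### 6.3 The Need for a Tolerance

Without a tolerance the problem is undecidable after one step. The argument encodes polynomials by counts, as Ioannidis and Ramakrishnan (1995) did for query containment.

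**Theorem 4.** *Given two RMDPs with events of arbitrary arity and a universal sentence $\mathcal B$, it is undecidable whether $V_1(s)>V_1'(s)$ for some $s\models\mathcal B$.*

*Proof.* It is undecidable whether an integer polynomial $g$ has a zero over the natural numbers (Matiyasevich, 1970). Write $1-g^2=q-q'$, where $q$ and $q'$ are sums of monomials with coefficient 1, repetitions allowed.

Use a static unary predicate $Q_j$ for each variable. For each occurrence of a monomial $X_{j_1}\cdots X_{j_m}$, introduce a predicate $F$ and a fair event predicate $\xi_F$, with TVD

$$F'(\vec y)=Q_{j_1}(y_1)\wedge\dots\wedge Q_{j_m}(y_m)\wedge\xi_F(\vec y).$$

Let $\mathcal B$ say that every $F$ is empty, and put $\gamma=1$. The first RMDP gives reward 1 if a predicate belonging to $q$ is nonempty, and the second does the same for $q'$. Then $V_1=1-2^{-q}$ and $V_1'=1-2^{-q'}$, with the polynomials evaluated at the sizes $|Q_j|$. So $V_1(s)>V_1'(s)$ exactly when these sizes form a zero of $g$. □

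## 7. Discussion

Theorem 2 concerns the question being asked, so a change of representation cannot avoid it. Suppose that some language for value functions comes with two algorithms. The first builds, from an RMDP with events, an expression within $0.1$ of the optimal value on all states. The second estimates to within $0.1$ the supremum of an expression over the models of a universal sentence. By Theorem 2 and the time hierarchy theorem, the two cannot both run in elementary time. This applies equally to diagrams with counting aggregators and to learned models. Similarly, no sound proof system checkable in elementary time has proofs of elementary length for all the correct diagrams in Theorem 3.

The results also bear on testing a solution on small instances. Lemmas 1 and 3 show that this is a complete method for checking a FODD against the optimal value up to a tolerance, once the instances are large enough. Lemma 11(b) shows that the first state on which the diagram fails can have an $H$-fold exponential number of objects.

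The difficulty lies in reasoning about all instances. For a fixed RMDP, horizon and accuracy, sparse sampling (Kearns, Mansour, & Ng, 2002) acts well in any one instance in randomized time polynomial in the number of objects.

Our lower bounds are worst case statements about constructed domains. Their dynamics are very simple, but their static predicates have arity up to 24 and their rewards have many variables. We do not know the complexity when all predicates are unary or binary. The upper bounds rely on Lemma 1, and do not cover rewards with min, sum or average aggregation. Finding natural restrictions that prevent the game of Section 4 seems the most promising route to efficient lifted algorithms with guarantees.

## 8. Conclusion

We have classified the approximate comparison of value functions over all finite instances, for RMDPs with max aggregation rewards, quantifier free dynamics, independent events and universal background knowledge. The problem is $H$-NEXPTIME-complete at each fixed horizon $H\ge1$ and TOWER-complete in general. Guarantees that are independent of domain size therefore remain decidable, up to a tolerance, when exogenous events are added to the FODD model. In the worst case each step of lookahead adds one exponential to their cost.

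## References

Boutilier, C., Reiter, R., & Price, B. (2001). Symbolic dynamic programming for first-order MDPs. In *Proceedings of IJCAI*, pp. 690–700.

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *Proceedings of STOC*, pp. 151–158.

Eickmeyer, K., & Grohe, M. (2011). Randomisation and derandomisation in descriptive complexity theory. *Logical Methods in Computer Science*, 7(3).

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 85–90.

Fagin, R. (1974). Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7, pp. 43–73.

Fern, A., Yoon, S., & Givan, R. (2006). Approximate policy iteration with a policy language bias: Solving relational Markov decision processes. *Journal of Artificial Intelligence Research*, 25, 75–118.

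Gretton, C., & Thiébaux, S. (2004). Exploiting first-order regression in inductive policy selection. In *Proceedings of UAI*, pp. 217–225.

Hescott, B. J., & Khardon, R. (2015). The complexity of reasoning with FODD and GFODD. *Artificial Intelligence*, 229, 1–32.

Ioannidis, Y. E., & Ramakrishnan, R. (1995). Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 20(3), 288–324.

Joshi, S., Khardon, R., Tadepalli, P., Raghavan, A., & Fern, A. (2013). Solving relational MDPs with exogenous events and additive rewards. In *Proceedings of ECML PKDD*. arXiv:1306.6302.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 193–208.

Kersting, K., van Otterlo, M., & De Raedt, L. (2004). Bellman goes relational. In *Proceedings of ICML*.

Khardon, R., & Sanner, S. (2017). Stochastic planning and lifted inference. arXiv:1701.01048.

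Lewis, H. R. (1980). Complexity results for classes of quantificational formulas. *Journal of Computer and System Sciences*, 21(3), 317–353.

Li, X. (2015). Three-source extractors for polylogarithmic min-entropy. In *Proceedings of FOCS*, pp. 863–882.

Littman, M. L., Goldsmith, J., & Mundhenk, M. (1998). The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9, 1–36.

Matiyasevich, Y. V. (1970). Enumerable sets are Diophantine. *Soviet Mathematics Doklady*, 11, 354–358.

Nisan, N. (1991). Pseudorandom bits for constant depth circuits. *Combinatorica*, 11(1), 63–70.

Sanner, S., & Boutilier, C. (2007). Approximate solution techniques for factored first-order MDPs. In *Proceedings of ICAPS*.

Schmitz, S. (2016). Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1).

Stockmeyer, L. J. (1974). *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

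Trevisan, L. (2004). A note on approximate counting for k-DNF. In *Proceedings of APPROX-RANDOM*, pp. 417–425.

Wang, C., Joshi, S., & Khardon, R. (2008). First order decision diagrams for relational MDPs. *Journal of Artificial Intelligence Research*, 31, 431–472.

Yang, W.-C., Raskin, J.-F., & De Raedt, L. (2022). Lifted model checking for relational MDPs. *Machine Learning*, 111. arXiv:2106.11735.
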